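# THE SHARP OUTLIER THRESHOLD OF ALTERNATING MINIMIZATION FOR ROBUST PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method of Shen, Xu and Liu for robust principal component analysis, which alternates soft thresholding with a truncated singular value decomposition. Their main theorem asserts that its accumulation points are local minimizers. We show that this can fail for arbitrary data, and we prove a stronger conclusion for incoherent low-rank matrices with independent symmetric errors of arbitrary size. If the outlier probability $\rho$ is below $2/3$ and the penalty lies in an explicit range, then with high probability the whole sequence, started at zero, converges linearly to a strict local minimizer near the true matrix. Every rate above $\rho$ is attained. With continuation and no dense noise, recovery is exact. The threshold $2/3$ does not depend on the dimension, rank, incoherence or condition number, and it cannot be increased.

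**Key words.** robust principal component analysis, alternating minimization, Huber loss, linear convergence, exact recovery.

**MSC Classifications:** 15A18, 65K05, 90C26, 62H25

## 1. Introduction

Robust principal component analysis (RPCA) seeks a low-rank matrix $L\in\mathbb R^{m\times n}$, $m\le n$, from data $D=L+N$ in which many entries of $N$ may be very large. Background extraction from video is a standard application. Let $r$, $\nu$ and $\kappa$ denote the rank, incoherence and condition number of $L$, and let $\rho$ be the fraction of outliers.

Principal component pursuit, the convex approach, recovers $L$ from a constant fraction of randomly placed outliers [4]. If their signs are random, any fixed $\rho<1$ is allowed [8]. A convex Huber estimator for dense noise and outliers is analyzed in [7]. To avoid the cost of nuclear norm minimization, Shen, Xu and Liu [13] consider the model
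$$
\min_{S,Z}\ f_\mu(S,Z):=\tfrac12\|D-Z-S\|_{\rm F}^2+\mu\|S\|_1\quad\text{s.t.}\quad \operatorname{rank}Z\le r, \tag{1.1}
$$
and minimize over $S$ and $Z$ in turn. Their Theorem 3.5 states that every accumulation point is a local minimizer. It gives no rate and does not relate that point to $L$. It also needs a hypothesis on the data, as a $2\times2$ counterexample in Section 4.1 shows.

General descent theory [1] yields only critical points. For an $\ell_0$ version of the method, Lyu et al. [11] recently obtained local optimality and a local linear rate, under gap, nondegeneracy and contraction conditions at the accumulation point.

Recovery theorems are known for other nonconvex methods. The stagewise alternating projections of Netrapalli et al. [12] allow a fraction $O(1/(\nu r))$ of adversarial outliers in each row and column. The fractions in [2, 3, 16] also decrease with $\nu$ and $r$. For randomly signed outliers with dense noise, the joint convex and nonconvex analysis of Chen et al. [6] requires $\rho=O(1/\log n)$, even for bounded $r,\nu,\kappa$. Gong, Lai and Ma [9] show that the true factors locally minimize an $\ell_1$ loss when the support is random and $\rho=O(1/\log n)$, but do not prove that an algorithm reaches them.

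In this paper we determine the outlier fraction tolerated by the iteration of [13]. There are two contributions. First, for every $\rho<2/3$ we prove linear convergence from $Z^0=0$ to a strict local minimizer of (1.1) within $O(\mu\sqrt{nr})$ of $L$ (Theorem 3.9). Decreasing $\mu$ brings the error down to $O(\tau\sqrt{nr})$, where $\tau$ bounds the noise on the inliers. In particular, recovery is exact when $\tau=0$. Second, for every $\rho>2/3$ we construct a rank-two problem on which the iterates stay far from $L$ forever (Theorem 4.1).

To our knowledge, no earlier analysis of a fixed-rank RPCA iteration allows an outlier fraction independent of $n,r,\nu$ and $\kappa$. We require random signs and, up to logarithms, $m\gtrsim\kappa^4\nu^3r^4$. The adversarial guarantee of [12] and the convex guarantees of [4, 8] therefore cover cases that ours does not.

The iteration is singular value projection [10] applied to the Huber loss. The global analyses of that method in [10, 17] need a restricted condition number below $2$. For small errors the expected Huber loss has curvature between $1-\rho$ and $1$, so those analyses would stop at $\rho=1/2$. The actual loss, moreover, has no curvature at large residuals. We prove an error bound for condition numbers below $3$, and we show that the entries of $Z^k-L$ stay small apart from a remainder of small norm. The ratio $3$ is also the sharp threshold for spurious local minima in factored semidefinite matrix recovery [18].

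Section 2 describes the algorithm. Section 3 proves convergence, Section 4 gives the two counterexamples, and Section 5 concludes.

## 2. The algorithm

From now on $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\circ$ is the entrywise product. Let $\psi_\mu(x)=\max\{-\mu,\min\{x,\mu\}\}$ and $\mathcal S_\mu(x)=x-\psi_\mu(x)$, both applied entrywise. Let $\mathcal P_r(M)$ be the set of best approximations of $M$ of rank at most $r$.

> **Algorithm 1** (alternating minimization [13]).
> 1. Input $D$, $r$ and penalties $\mu_k>0$. Set $Z^0=0$.
> 2. For $k=0,1,2,\dots$, compute
> $$S^{k+1}=\mathcal S_{\mu_k}(D-Z^k),\qquad M^k=D-S^{k+1},\qquad Z^{k+1}\in\mathcal P_r(M^k).$$

Ties may be broken arbitrarily. The theory in [13] concerns a constant penalty, while the experiments there hold it fixed for a while and then decrease it geometrically. We treat both kinds of schedule.

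Let $P_Z$ and $Q_Z$ be the orthogonal projectors onto the column and row spaces of $Z$. If $Z\in\mathcal P_r(M)$ and $R=M-Z$, the Eckart–Young theorem gives
$$
Z=MQ_Z=P_ZM,\quad Z^\top R=0,\quad RZ^\top=0,\quad \|R\|_2=\sigma_{r+1}(M)\le\sigma_r(Z). \tag{2.1}
$$
The function $F_\mu(Z):=\min_Sf_\mu(S,Z)$ is the Huber loss. It is convex and separable, with gradient $-\psi_\mu(D-Z)$.

**Proposition 2.1.** *For all $S$ and $Z$,*
$$
f_\mu(S,Z)\ge F_\mu(Z)+\tfrac12\|S-\mathcal S_\mu(D-Z)\|^2. \tag{2.2}
$$
*If $\mu_{k-1}=\mu_k=\mu$, then $F_\mu(Z^{k-1})-F_\mu(Z^k)\ge\frac12\|M^k-M^{k-1}\|^2$.*

*Proof.* The function $f_\mu(\cdot,Z)$ is 1-strongly convex with minimizer $\mathcal S_\mu(D-Z)$, which gives (2.2). Hence
$$F_\mu(Z^{k-1})=f_\mu(S^k,Z^{k-1})\ge f_\mu(S^k,Z^k)\ge F_\mu(Z^k)+\tfrac12\|S^k-S^{k+1}\|^2.\qquad\square$$

## 3. Convergence

Fix $0<\rho<2/3$ and a target rate $q\in(\rho,1)$. Throughout this section, $C$ is a sufficiently large constant depending only on $\rho$ and $q$.

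**Assumption 3.1.** The data are $D=L+N$, and the following hold.

(i) $L$ is deterministic of rank $r$, with compact singular value decomposition (SVD) $U\Sigma V^\top$. The rows of $U$ and $V$ satisfy $\|U_i\|^2\le\nu r/m$ and $\|V_j\|^2\le\nu r/n$. Put $\sigma=\sigma_r(L)$, $\kappa=\sigma_1(L)/\sigma$ and $\ell=1+\log(\kappa\nu r)$.

(ii) The entries of $N$ are independent and symmetrically distributed, and for some $\tau\ge0$ they all satisfy $\mathbb P(|N_{ij}|>\tau)\le\rho$.

(iii) We have $m\ge C\nu r^2\log n$, and $\mu_0$ is a deterministic number with
$$
\max\Big\{2\tau,\ \frac{C\ell\kappa^2\nu r\,\sigma}{\sqrt{mn}}\Big\}\le\mu_0\le\frac{\sigma}{C\ell^2r\sqrt{\nu n}}. \tag{3.1}
$$

The entries of $N$ may have different distributions, and no moments are assumed. The range (3.1) is nonempty if $m\ge C^4\ell^6\kappa^4\nu^3r^4$ and $2\tau$ does not exceed its upper end.

Put $K_*=\lceil C\ell\sqrt{\nu r}\,\rceil$. A schedule, which may depend on the data, is *admissible* if
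$$
\mu_k=\mu_0\quad(k\le K_*),\qquad \max\{2\tau,q\mu_k\}\le\mu_{k+1}\le\mu_k\quad(k\ge K_*).
$$
The constant schedule is admissible.

We use the notation
$$
E^k=Z^k-L,\qquad a=\sqrt{\nu r}\ge1,\qquad \lambda=\frac{a\kappa\sigma}{\sqrt{mn}},\qquad \delta=\mu_0\sqrt{nr},
$$
$$
\gamma=\frac13-\frac\rho2,\qquad \eta=\min\Big\{\frac\gamma{16},\frac{q-\rho}{10}\Big\}\le\frac1{48},\qquad \beta=\sqrt{\eta/128}.
$$
Let $T=\{UX+YV^\top\}$ be the tangent space at $L$, and define
$$\|A\|_{(2r)}=\max\{\langle A,B\rangle:\operatorname{rank}B\le2r,\ \|B\|\le1\}.$$
For an index set $\Gamma$, the matrix $A_\Gamma$ agrees with $A$ on $\Gamma$ and is zero elsewhere. Set $\Omega=\{(i,j):|N_{ij}|>\tau\}$.

A *line* of a matrix is a row or a column. For a vector $x$ of length $d$, let $\operatorname{rms}(x)=\|x\|/\sqrt d$. Every line of $L$ has rms at most $\lambda$, and $\|L\|_\infty\le a\lambda$. Define
$$
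\phi_h(A)=\Big(\sum_i(\|A_{i\cdot}\|-h\sqrt n)_+^2\Big)^{1/2}+\Big(\sum_j(\|A_{\cdot j}\|-h\sqrt m)_+^2\Big)^{1/2}.
$$
The first term is the distance from $A$ to the matrices whose rows have rms at most $h$. It equals $\|A-\Lambda_1A\|$, where the diagonal matrix $0\preceq\Lambda_1\preceq I$ shrinks the longer rows to rms $h$. Likewise, the second term equals $\|A-A\Lambda_2\|$.

For $E=Z-L$ and $\xi=\psi_\mu(N)$, the matrix to be truncated is
$$
Z+\psi_\mu(D-Z)=L+\xi+G(E),\qquad G(E):=E+\psi_\mu(N-E)-\psi_\mu(N). \tag{3.2}
$$
Each entry of $G(E)$ is a nondecreasing 1-Lipschitz function of $E_{ij}$ that vanishes at zero. Thus $G(E)=\theta\circ E$ with $0\le\theta_{ij}\le1$, where we take $\theta_{ij}=0$ if $E_{ij}=0$. If $\mu\ge2\tau$, then also
$$
|G(E)_{ij}|\le(|E_{ij}|-\mu/2)_+\qquad\text{for }(i,j)\notin\Omega. \tag{3.3}
$$

We first collect the probabilistic estimates. Part (c) is of the kind used in [4].

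**Lemma 3.2.** *There is $C_0=C_0(\eta)\ge1$ such that the following hold with probability at least $1-n^{-10}$.*

*(a) For all $\mu>0$, the matrix $\xi=\psi_\mu(N)$ satisfies $\|\xi\|_2\le C_0\mu\sqrt n$, and all rows of $\xi V$ and $\xi^\top U$ have norm at most $C_0\mu\sqrt{r\log n}$.*

*(b) Let $X(E)=\psi_{\mu_0}(N-E)-\mathbb E\,\psi_{\mu_0}(N-E)$, the expectation being taken with $E$ fixed. Then $\|X(E)\|_{(2r)}\le\eta\|E\|+C_0\delta$ for all $E$ of rank at most $2r$.*

*(c) $\|A_\Omega\|^2\le(\rho+\eta)\|A\|^2$ for all $A\in T$. Moreover, for all $i$ and $j$ respectively,*
$$\sum_{j:(i,j)\in\Omega}V_j^\top V_j\preceq(\rho+\eta)I,\qquad \sum_{i:(i,j)\in\Omega}U_i^\top U_i\preceq(\rho+\eta)I.$$

*Proof.* (a) Condition on all $|N_{ij}|$. For fixed $\mu$, the entries of $\xi$ are then independent, centered and bounded by $\mu$. The spectral norm bound for such matrices [15, Theorem 4.4.5] and Hoeffding's inequality give the claims with failure probability at most $n^{-14}$. As a function of $\mu$, the matrix $\xi$ is continuous and piecewise affine. It vanishes at $0$, has at most $mn$ positive breakpoints, and is constant after the last one. A union bound over the breakpoints and convexity of norms give (a).

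(b) For fixed $E$ and $\|B\|=1$, Hoeffding's inequality gives
$$\mathbb P(\langle X(E),B\rangle>t)\le \exp(-t^2/(2\mu_0^2)).$$
The matrices of norm one and rank at most $2r$ have an $s$-net of size at most $(9/s)^{2r(m+n+1)}$ [5, Lemma 3.1]. Let $B$ range over a $1/4$-net. Splitting a matrix of rank at most $4r$ into two orthogonal parts of rank at most $2r$ shows that $\|A\|_{(2r)}\le2\max_B\langle A,B\rangle$.

Let $E$ range over the points $j\delta E'$, where $E'$ lies in an $\eta/4$-net and $j$ is an integer with $0\le j\delta\le2\mu_0n/\eta$. There are $\exp(O_\eta(nr))$ pairs $(E,B)$. For large $C_0$, we therefore have $\|X(E)\|_{(2r)}\le(C_0-2)\delta$ at all these points, with failure probability at most $n^{-12}$.

Any $E$ of rank at most $2r$ with $\|E\|\le2\mu_0n/\eta$ is within $\delta+\eta\|E\|/4$ of such a point, and $X$ is 2-Lipschitz. For larger $E$, use $\|X(E)\|\le2\mu_0n\le\eta\|E\|$.

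(c) Each claim bounds a sum $\sum_\alpha\chi_\alpha A_\alpha$. Here the $\chi_\alpha$ are independent indicators of mean at most $\rho$, the $A_\alpha$ are positive semidefinite with sum $I$, and $\|A_\alpha\|_2\le2\nu r/m$. For the first claim, $A_{ij}$ is the rank-one operator on $T$ formed from the projection of $e_ie_j^\top$ onto $T$. The matrix Bernstein inequality [14, Theorem 1.4] bounds each failure probability by $n^2\exp(-\eta^2m/(6\nu r))$. A union bound finishes the proof. $\square$

The rest of this section is deterministic on the event of Lemma 3.2. Set
$$
\varepsilon=\frac{c}{\ell a},\qquad K=\Big\lceil\frac{\log(12r\kappa^2/\varepsilon^2)}{\log(1+\gamma^2/8)}\Big\rceil .
$$
Since $K=O_\rho(\ell\,(1+\log(1/c)))$, we can fix $c=c(\rho,q)\in(0,1)$ so small that
$$
24\,\varepsilon Ka\le\eta\beta. \tag{3.4}
$$
In particular, $\varepsilon\le\eta/24$. We then take $C$ so large that Assumption 3.1 implies
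$$
6C_0K\delta\le\eta\varepsilon\sigma,\qquad 4K\kappa a\lambda\le\eta\beta\mu_0,\qquad 2C_0a\sqrt{\frac{r\log n}{m}}\le\eta\beta, \tag{3.5}
$$
and also $K_*\ge K+\lceil 2Ka/(\beta(1-q))\rceil$.

The next lemma is the source of the threshold $2/3$.

**Lemma 3.3.** *Let $Z\in\mathcal P_r(M)$, $R=M-Z$ and $E=Z-L$. If all entries of $w$ lie in $[1-\rho,1]$, then*
$$\|R+w\circ E\|_{(2r)}\ge\gamma\|E\|.$$

*Proof.* Let $P$ project onto the sum of the column spaces of $Z$ and $L$, and $Q$ onto the sum of their row spaces. Both have rank at most $2r$, and $PEQ=E$. By (2.1), the matrix $R_0=PRQ$ satisfies $Z^\top R_0=0$, $R_0Z^\top=0$ and $\|R_0\|_2\le\sigma_r(Z)$.

The nonzero singular values of $Z+tR_0$ are thus those of $Z$ together with those of $tR_0$. Its distance to the matrices of rank at most $r$ equals $\|R_0\|$ at $t=1$ and is nondecreasing in $t\ge0$. Since $L$ has rank $r$,
$$
\|E+R_0\|\ge\|R_0\|,\qquad\|E+2R_0\|\ge\|R_0\|.
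$$
The first inequality says that $\langle R_0,E\rangle\ge-\frac12\|E\|^2$. Using both, we obtain
$$
\begin{aligned}
\|R_0+(1-\tfrac\rho2)E\|^2&=\tfrac13\big(\|E+2R_0\|^2-\|R_0\|^2\big)+2\gamma\big(\langle R_0,E\rangle+\|E\|^2\big)+\tfrac{\rho^2}4\|E\|^2\\
&\ge(\gamma+\tfrac{\rho^2}4)\|E\|^2\ \ge\ (\gamma+\tfrac\rho2)^2\|E\|^2,
\end{aligned}
$$
where the last step uses $\gamma+\rho\le1$. Finally, $\|w\circ E-(1-\frac\rho2)E\|\le\frac\rho2\|E\|$. Hence
$$\|R+w\circ E\|_{(2r)}\ge\|P(R+w\circ E)Q\|\ge\gamma\|E\|.\qquad\square$$

To apply this lemma we must control the large entries of $E^k$. The following estimate requires no singular value gap in $M^k$.

**Lemma 3.4.** *For $0\le k\le K$, every line of $Z^k$ has rms at most $k\mu_0$, and*
$$
\phi_{\lambda\sqrt k}(Z^k)\le2C_0k\delta,\qquad \|\mathcal S_{\mu_0/2}(E^k)\|\le2\eta\|E^k\|+2C_0K\delta .
$$

*Proof.* By (2.1), truncation does not increase the norm of any line. Since $\|M^k-Z^k\|_\infty\le\mu_0$, the first claim follows.

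Suppose that $Z^k=A+J$, where the rows of $A$ have rms at most $\lambda\sqrt k$ and $\|J\|\le C_0k\delta$. This is true for $k=0$. With $Q=Q_{Z^{k+1}}$, (2.1) and (3.2) give
$$
Z^{k+1}=\big((1-\theta)\circ L+\theta\circ A\big)Q+(\theta\circ J+\xi)Q.
$$
The square of each entry in the first bracket is at most $L_{ij}^2+A_{ij}^2$. So the rows of the first term have rms at most $\lambda\sqrt{k+1}$. The second term has norm at most $\|J\|+\sqrt r\|\xi\|_2\le C_0(k+1)\delta$. Induction, with the same argument for columns, proves the second claim.

Write $Z=Z^k$, and let $Z'$ retain the terms of its SVD with singular value above $\eta\sigma$. If $j$ of the first $r$ singular values of $Z$ are at most $\eta\sigma$, Mirsky's inequality gives $\|E^k\|\ge\sqrt j(1-\eta)\sigma$. Therefore
$$\|Z-Z'\|\le\sqrt j\,\eta\sigma\le2\eta\|E^k\|.$$

Let $H=(Z')^\dagger$ be the pseudoinverse. Then $Z'=ZHZ$, $\|H\|_2\le1/(\eta\sigma)$, and $HZ$ and $ZH$ are orthogonal projectors. Take $\Lambda_1,\Lambda_2$ from the definition of $\phi_{\lambda\sqrt k}(Z)$. The matrix
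$$
Z'-\Lambda_1Z'\Lambda_2=(Z-\Lambda_1Z)HZ+\Lambda_1ZH(Z-Z\Lambda_2)
$$
has norm at most $2C_0K\delta$. The entries of $\Lambda_1Z'\Lambda_2=(\Lambda_1Z)H(Z\Lambda_2)$ are bounded by $K\lambda^2\sqrt{mn}/(\eta\sigma)=K\kappa a\lambda/\eta$. By (3.5), $\|\Lambda_1Z'\Lambda_2-L\|_\infty\le\mu_0/2$. The last claim follows because $\|\mathcal S_{\mu_0/2}(E^k)\|$ is the distance from $E^k$ to $\{A:\|A\|_\infty\le\mu_0/2\}$. $\square$

**Lemma 3.5.** *There is $k_0\le K$ with $\|E^{k_0}\|\le\varepsilon\sigma$.*

*Proof.* Write $\mu=\mu_0$, and suppose that $\|E^k\|>\varepsilon\sigma$ for all $k\le K$.

The function $g_{ij}(x)=\mathbb E\,\psi_\mu(x-N_{ij})$ is nondecreasing and 1-Lipschitz, and $g_{ij}(0)=0$ by symmetry. Since $\tau\le\mu/2$, its slope on $[-\mu/2,\mu/2]$ is at least $1-\rho$. For $x\ne0$, put $x'=\psi_{\mu/2}(x)$ and $w=g_{ij}(x')/x'\in[1-\rho,1]$. Both $g_{ij}(x)-g_{ij}(x')$ and $w(x-x')$ lie between $0$ and $x-x'$. Hence $|g_{ij}(x)-wx|\le|\mathcal S_{\mu/2}(x)|$. For $x=0$, take $w=1$.

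Combine this with Lemma 3.2(b), Lemma 3.4 and (3.5). For every $k\le K$ and $t\in[0,1]$, we obtain a matrix $w$ with entries in $[1-\rho,1]$ such that
$$
\|\psi_\mu(N-tE^k)+t\,w\circ E^k\|_{(2r)}\le3\eta\|E^k\|+3C_0K\delta\le4\eta\|E^k\|. \tag{3.6}
$$
Let
$$\Phi_k=F_\mu(Z^k)-F_\mu(L)=-\int_0^1\langle\psi_\mu(N-tE^k),E^k\rangle\,dt.$$
By (3.6), $1-\rho>1/3$ and $\eta\le1/48$, we have $\frac1{12}\|E^k\|^2\le\Phi_k\le\|E^k\|^2$.

For $1\le k\le K$, the truncation residual is
$$M^{k-1}-Z^k=\psi_\mu(N-E^k)-(M^k-M^{k-1}).$$
Lemma 3.3 and (3.6) with $t=1$ give $\|M^k-M^{k-1}\|\ge(\gamma-4\eta)\|E^k\|\ge\gamma\|E^k\|/2$. By Proposition 2.1, $\Phi_{k-1}-\Phi_k\ge\gamma^2\Phi_k/8$. Thus
$$
\varepsilon^2\sigma^2/12<\Phi_K\le(1+\gamma^2/8)^{-K}r\kappa^2\sigma^2,
$$
which contradicts the choice of $K$. $\square$

We now turn to the behavior near $L$, beginning with two standard facts about low-rank matrices and one consequence.

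**Lemma 3.6.** *Let $Z,Z'$ have rank at most $r$, and let $\Delta=Z-Z'$.*

*(a) If $\operatorname{rank}Z'=r$, $Z^\top R=0$ and $RZ^\top=0$, then $|\langle R,\Delta\rangle|\le\|R\|_2\|\Delta\|^2/\sigma_r(Z')$.*

*(b) If $\|Z-L\|\le t\sigma$ with $t<1$, then $\|P_Z-P_L\|_2\le t$ and $\|Q_Z-Q_L\|_2\le t$.*

*(c) Suppose that $Z$ and $Z'$ are within $2\varepsilon\sigma$ of $L$. Let $\Gamma=\Omega\cup\{(i,j):|A_{ij}|>\mu/4\}$, where $\mu>0$ and every line of $A$ has rms at most $2\beta\mu/a$. Then $\|\Delta_\Gamma\|^2\le(\rho+3\eta)\|\Delta\|^2$.*

*Proof.* (a) We have $\langle R,\Delta\rangle=-\langle R,(I-P_Z)Z'(I-Q_Z)\rangle$. The last matrix equals $(I-P_Z)\Delta(Z')^\dagger\Delta(I-Q_Z)$, whose nuclear norm is at most $\|\Delta\|^2/\sigma_r(Z')$.

(b) The matrix $Z$ has rank $r$, so
$$\|Q_Z-Q_L\|_2=\|Q_L(I-Q_Z)\|_2=\|L^\dagger(L-Z)(I-Q_Z)\|_2\le t.$$
The other bound follows by transposition.

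(c) Write $\Delta=P_Z\Delta+(I-P_Z)\Delta Q_{Z'}$. By (b), its component $(I-P_L)\Delta(I-Q_L)$ orthogonal to $T$ has norm at most $4\varepsilon\|\Delta\|$. Its component in $T$ can be written as $UX+YV^\top$ with $\|X\|^2+\|Y\|^2\le\|\Delta\|^2$.

The set $\Gamma\setminus\Omega$ occupies a fraction at most $64\beta^2/a^2$ of each line. Incoherence gives $\|(UX)_{\Gamma\setminus\Omega}\|\le8\beta\|X\|$ and $\|(YV^\top)_{\Gamma\setminus\Omega}\|\le8\beta\|Y\|$. Using Lemma 3.2(c) and $128\beta^2=\eta$, we get
$$\|\Delta_\Gamma\|\le(\sqrt{\rho+2\eta}+4\varepsilon)\|\Delta\|.$$
Squaring and using $\varepsilon\le\eta/24$ proves (c). $\square$

**Lemma 3.7.** *Let $\mu>0$ satisfy $2\tau\le\mu\le\mu_0$, and put $t=\varepsilon\mu/\mu_0$ and $h=\beta\mu/a$. Let $\operatorname{rank}Z\le r$ and $E=Z-L$. Suppose that $\|E\|\le t\sigma$ and that every line of $E$ has rms at most $2K\mu$. Let $M=Z+\psi_\mu(D-Z)$, $Z_+\in\mathcal P_r(M)$ and $E_+=Z_+-L$. Then $\|M-Z_+\|_2\le2\varepsilon\sigma$ and*
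$$
\|E_+\|\le(\rho+4\eta)\|E\|+2\phi_h(E)+2C_0\mu\sqrt{nr}. \tag{3.7}
$$
*Moreover, corresponding lines $e$ of $E$ and $e_+$ of $E_+$ satisfy*
$$
\operatorname{rms}(e_+)\le\max\{\operatorname{rms}(e),h\}-(1-q)h. \tag{3.8}
$$

*Proof.* Write $M=L+W$ with $W=\xi+G(E)$, and let $R=M-Z_+$. By Lemma 3.2(a) and (3.5),
$$\|\xi\|_{(2r)}\le\sqrt2C_0\mu\sqrt{nr}\le\eta t\sigma.$$
Hence $\|R\|_2\le\|W\|_2\le\|W\|_{(2r)}\le(1+\eta)t\sigma\le2\varepsilon\sigma$. Since $E_+=W-R$, Lemma 3.6(a) yields
$$
(1-2\varepsilon)\|E_+\|^2\le\langle W,E_+\rangle. \tag{3.9}
$$
In particular, $\|E_+\|\le2t\sigma$.

Take $\Lambda_1,\Lambda_2$ from the definition of $\phi_h(E)$, and let $A=\Lambda_1E\Lambda_2$. Its lines have rms at most $h$, and $\|E-A\|\le\phi_h(E)$. Define $\Gamma$ as in Lemma 3.6(c). On $\Gamma$ we have $|G(E)_{ij}|\le|E_{ij}|$. Off $\Gamma$, (3.3) gives $|G(E)_{ij}|\le|E_{ij}-A_{ij}|$. Applying Lemma 3.6(c) to $E$ and to $E_+$, we find
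$$
\langle G(E),E_+\rangle\le\big((\rho+3\eta)\|E\|+\phi_h(E)\big)\|E_+\|.
$$
Substitution in (3.9) proves (3.7).

We prove (3.8) for row $i$; columns are treated in the same way. Let $G_i$ be the $i$th row of the map $G$, and put $y=eQ_L$. By (2.1),
$$
e_+=G_i(y)Q_L+\xi_iQ_L+\big(G_i(e)-G_i(y)\big)Q_L+M_i(Q_{Z_+}-Q_L).
$$
Here $e-y=Z_i(Q_Z-Q_L)$. By Lemmas 3.2(a) and 3.6(b), the last three terms have total rms at most
$$
C_0\mu\sqrt{\frac{r\log n}{m}}+3t\big(\lambda+\mu+\operatorname{rms}(e)\big)\le\frac{\eta h}2+12\varepsilon K\mu\le\eta h.
$$
We used $\lambda\le\mu_0$, (3.4) and (3.5).

For the first term, write $G_i(y)=\theta'\circ y$ with $0\le\theta'_j\le1$. Incoherence gives $\|y\|_\infty\le a\operatorname{rms}(e)$. Put $s=\min\{1,h/\operatorname{rms}(e)\}$, with $s=1$ if $e=0$. Since $ah\le\mu/2$, (3.3) shows that $\theta'_j\le1-s$ whenever $(i,j)\notin\Omega$. By Lemma 3.2(c),
$$
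0\preceq V^\top\operatorname{diag}(\theta')V\preceq\big(1-s+s(\rho+\eta)\big)I.
$$
Therefore
$$\operatorname{rms}(e_+)\le\operatorname{rms}(e)-(1-\rho-\eta)\min\{\operatorname{rms}(e),h\}+\eta h.$$
This implies (3.8), because $\rho+2\eta\le q$. $\square$

For $\mu>0$, let $\mathcal B_\mu$ be the set of matrices $Z$ of rank at most $r$ such that $\|Z-L\|\le\varepsilon\sigma\mu/\mu_0$ and every line of $Z-L$ has rms at most $\beta\mu/a$. These sets are compact and increase with $\mu$.

**Lemma 3.8.** *We have $Z^{K_*}\in\mathcal B_{\mu_0}$. If $\mu>0$ and $2\tau\le\mu\le\mu_0$, one step with penalty $\mu$ is a single-valued $q$-Lipschitz map from $\mathcal B_\mu$ into $\mathcal B_{q\mu}$.*

*Proof.* Let $h=\beta\mu_0/a$. By (3.5), $h\ge\lambda(\sqrt K+1)$. Lemmas 3.4 and 3.5 show that, at $k=k_0$,
$$
\|E^k\|\le\varepsilon\sigma,\qquad\phi_h(E^k)\le2C_0K\delta,\qquad\operatorname{rms}(e)\le2K\mu_0\ \text{ for all lines $e$ of }E^k.
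$$
These properties persist while the penalty is $\mu_0$. The last two persist by (3.8). The first persists by (3.7), since $(\rho+4\eta)\varepsilon\sigma+6C_0K\delta\le\varepsilon\sigma$.

By (3.8), the rms of a line falls by at least $(1-q)h$ per step until it is at most $h$, and it then stays at most $h$. This takes at most $\lceil2Ka/(\beta(1-q))\rceil$ steps. Hence $Z^{K_*}\in\mathcal B_{\mu_0}$.

For $Z\in\mathcal B_\mu$ we have $\phi_{\beta\mu/a}(Z-L)=0$. Then (3.7), (3.8) and (3.5) give $Z_+\in\mathcal B_{q\mu}$.

Now take steps from $Z,Z'\in\mathcal B_\mu$, using primes for the second step. Put $\Delta=Z-Z'$ and $\Delta_+=Z_+-Z'_+$. Define $\Gamma$ as in Lemma 3.6(c), with $A_{ij}=|E_{ij}|+|E'_{ij}|$. By (3.3), $M-M'=G(E)-G(E')$ is supported on $\Gamma$, and its entries are bounded by $|\Delta_{ij}|$. Also $\Delta_+=M-M'-R+R'$, and $\sigma_r(Z_+),\sigma_r(Z'_+)\ge\sigma/2$. Parts (a) and (c) of Lemma 3.6 give
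$$
\|\Delta_+\|^2\le(\rho+3\eta)\|\Delta\|\|\Delta_+\|+8\varepsilon\|\Delta_+\|^2 .
$$
Thus $\|\Delta_+\|\le q\|\Delta\|$. Taking $Z=Z'$ shows that the step is single-valued. $\square$

We can now prove the main result.

**Theorem 3.9.** *For every $0<\rho<2/3$ and $q\in(\rho,1)$ there is $C=C(\rho,q)$ with the following property. Under Assumption 3.1, with probability at least $1-n^{-10}$, Algorithm 1 satisfies (a)–(c) for every admissible schedule.*

*(a) For all $k\ge K_*$,*
$$\|Z^k-L\|\le q^{k-K_*}\sigma+C\mu_k\sqrt{nr}.$$

*(b) Suppose that $\mu_k=\mu$ for all $k\ge k_1$, where $k_1\ge K_*$. Then $(S^k,Z^k)$ converges to a point $(\hat S,\hat Z)$ with $\|\hat Z-L\|\le C\mu\sqrt{nr}$, and*
$$\|S^{k+1}-\hat S\|\le\|Z^k-\hat Z\|\le q^{k-k_1}\sigma\qquad(k\ge k_1).$$
*The limit is a strict local minimizer of (1.1). More precisely, all feasible $(S,Z)$ near it satisfy*
$$f_\mu(S,Z)\ge f_\mu(\hat S,\hat Z)+\frac{1-q}6\big(\|S-\hat S\|^2+\|Z-\hat Z\|^2\big).$$

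*(c) If $\tau=0$ and $\mu_k=q^{k-K_*}\mu_0$ for $k\ge K_*$, then for these $k$,*
$$\|Z^k-L\|\le2\sigma q^{k-K_*},\qquad\|S^{k+1}-N\|_\infty\le3\sigma q^{k-K_*}.$$

*Proof.* By Lemma 3.8 and $\mu_{k+1}\ge q\mu_k$, we have $Z^k\in\mathcal B_{\mu_k}$ for all $k\ge K_*$.

(a) With $q'=\rho+4\eta<q$, (3.7) becomes
$$\|E^{k+1}\|\le q'\|E^k\|+2C_0\mu_k\sqrt{nr}.$$
If $C\ge2C_0/(q-q')$, then $(q'C+2C_0)\mu_k\le qC\mu_k\le C\mu_{k+1}$. The claim follows by induction.

(b) By Lemma 3.8, the step with penalty $\mu$ is a $q$-contraction of $\mathcal B_\mu$, a compact set of diameter at most $\sigma$. Let $\hat Z$ be its fixed point and let $\hat S=\mathcal S_\mu(D-\hat Z)$. The rates follow because $\mathcal S_\mu$ is nonexpansive. The error bound follows from (a).

Let $\hat R=\psi_\mu(D-\hat Z)$. This is the truncation residual at the fixed point. Hence $\hat Z^\top\hat R=0$, $\hat R\hat Z^\top=0$ and, by Lemma 3.7, $\|\hat R\|_2\le2\varepsilon\sigma$. Define $\Gamma$ as in Lemma 3.6(c), with $A=\hat Z-L$. Off $\Gamma$ we have $|(D-\hat Z)_{ij}|\le3\mu/4$.

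Let $\operatorname{rank}Z\le r$, and suppose that $\Delta=Z-\hat Z$ satisfies $\|\Delta\|\le\min\{\mu/4,\varepsilon\sigma\}$. Along the segment from $\hat Z$ to $Z$, the terms of $F_\mu$ off $\Gamma$ are quadratic, and the other terms are convex. Lemma 3.6 gives
$$
F_\mu(Z)-F_\mu(\hat Z)\ge-\langle\hat R,\Delta\rangle+\tfrac12\|\Delta_{\Gamma^c}\|^2\ge\tfrac12(1-\rho-3\eta-8\varepsilon)\|\Delta\|^2\ge\tfrac{1-q}2\|\Delta\|^2.
$$
The growth estimate now follows from (2.2) and
$$\|S-\hat S\|^2\le2\|S-\mathcal S_\mu(D-Z)\|^2+2\|\Delta\|^2.$$

(c) Use (a), the bound $C\delta\le\sigma$ from (3.1), and $\|S^{k+1}-N\|_\infty\le\|E^k\|+\mu_k$. $\square$

**Remark 3.10.** If $\tau>0$, decreasing the penalty to $2\tau$ gives $\|\hat Z-L\|\le2C\tau\sqrt{nr}$. This is the order of the error in low-rank Gaussian denoising without outliers; see [6]. By continuity, every factorization $\hat Z=\hat X\hat Y^\top$ with $r$ columns also gives a local minimizer of the factored model of [13]. Strictness has to be stated in terms of $Z$, since the factors can be rescaled.

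## 4. Counterexamples and sharpness

### 4.1. A hypothesis on the data is necessary

Take $r=1$, $\mu_k\equiv1$ and $D=\begin{pmatrix}4&1\\1&4\end{pmatrix}$. Let $J$ be the matrix of ones. If $Z^k=xJ$ with $0\le x\le2$, then $S^{k+1}=(3-x)I$ and $M^k=J+xI$. The truncation is unique and equals $(1+x/2)J$. Hence the iterates converge to $(\hat S,\hat Z)=(I,2J)$.

For $t$ near $1$, put
$$
Z_t=\begin{pmatrix}2t&2\\2&2/t\end{pmatrix},\qquad S_t=\begin{pmatrix}3-2t&0\\0&3-2/t\end{pmatrix}.
$$
Then $Z_t$ has rank one, $Z_t+S_t$ is constant, and
$$f_1(S_t,Z_t)=f_1(\hat S,\hat Z)-2(t-1)^2/t.$$
So the limit is not a local minimizer. The same is true in the factored model, since $Z_t$ arises by multiplying both factors by $\operatorname{diag}(t^{1/2},t^{-1/2})$. Thus [13, Theorem 3.5] does not hold for arbitrary $D$.

### 4.2. The threshold 2/3 cannot be increased

**Theorem 4.1.** *Let $2/3<\rho<1$. There are a constant $\bar\mu$ and, for $n$ divisible by $3$, problems of size $n\times n$ with the following properties. They satisfy Assumption 3.1(i)–(ii) with $r=2$, $\nu=3/2$ and $\tau=0$, and with $\kappa$ and $\sigma/n$ independent of $n$. For every fixed $\mu\ge\bar\mu$, Algorithm 1 with $\mu_k\equiv\mu$ satisfies*
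$$\mathbb P\Big(\inf_{k\ge0}\|Z^k-L\|\ge n/4\Big)\to1\qquad(n\to\infty).$$

For any $C$, a sufficiently large fixed $\mu$ satisfies Assumption 3.1(iii) on these problems for all large $n$. The conclusion of Theorem 3.9(a) would then give a limiting error $O(\sqrt n)$. That theorem therefore fails for every $\rho>2/3$.

*Proof.* Let $n=3d$, let $J$ be the $d\times d$ matrix of ones, and put
$$
L_0=\begin{pmatrix}2&2&b\\2&2&b\\b&b&b^2\end{pmatrix},\qquad B_0=\begin{pmatrix}0&1&0\\1&0&0\\0&0&0\end{pmatrix},\qquad L=L_0\otimes J,\qquad B=B_0\otimes J.
$$
The constant $b=b(\rho)\ge2$ is chosen below. The matrix $L$ has rank two and block-constant singular vectors, so we may take $\nu=3/2$. Let $\Theta$ have independent Bernoulli$(\rho)$ entries on the support of $B$, and zeros elsewhere. Let $N_{ij}=\pm n\Theta_{ij}$, with independent uniform signs.

*Step 1: the averaged iteration.* On the space of matrices supported on the support of $B$, define
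$$\mathcal T(W)=\rho B\circ\big(\mathcal P_2(L+W)-L\big)$$
wherever the truncation is unique.

Let $s\in[1,2\rho]$. The matrix $L_0-sB_0$ has eigenvector $(1,-1,0)$ with eigenvalue $s$. On the orthogonal complement, in the basis $(1,1,0)/\sqrt2$, $(0,0,1)$, it equals
$$\begin{pmatrix}4-s&\sqrt2\,b\\ \sqrt2\,b&b^2\end{pmatrix}.$$
This matrix has determinant $(2-s)b^2$. Its eigenvalues thus satisfy $\lambda_+>b^2$ and $0<\lambda_-<2-s\le s$. Truncation removes $\lambda_-$, with a gap that is uniform in $s$ for fixed $b$. If $(v_1,v_2)$ is the corresponding unit eigenvector, then
$$
\mathcal T(-sB)=-g(s)B,\qquad g(s)=\rho\big(s+\lambda_-v_1^2/2\big).
$$

After division by $b^2$, the $2\times2$ matrix is analytic in $(s,1/b)$ and has simple eigenvalues $0$ and $1$ at $1/b=0$. Since $\lambda_-=(2-s)b^2/\lambda_+$, it follows that $g(s)\to\rho(1+s/2)$ in $C^1[1,2\rho]$ as $b\to\infty$.

The limit maps $[1,2\rho]$ onto $[3\rho/2,\rho+\rho^2]$. This interval lies in $(1,2\rho)$ precisely because $2/3<\rho<1$. Fix $b$ so that $g$ maps $[1,2\rho]$ into itself and $|g'|\le\rho$. Put $s_0=2\rho$ and $s_{k+1}=g(s_k)$. As $L_0$ annihilates $(1,-1,0)$,
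$$
\|\mathcal P_2(L-s_kB)-L\|\ge d,\qquad\sigma_2\big(\mathcal P_2(L-s_kB)\big)\ge d. \tag{4.1}
$$

*Step 2: stability.* The matrix $M=L-sB$ has eigenvalues $m_1\ge m_2>m_3>0=m_4=\dots=m_n$. Differentiating the orthogonality relations in (2.1) gives the derivative $\mathcal P_2'(M)$ in an eigenbasis. It keeps the entries with $i,j\le2$ and removes those with $i,j>2$. For $i\le2<j$, it multiplies the symmetric part by $m_i/(m_i-m_j)$ and the skew part by $m_i/(m_i+m_j)$.

This derivative is self-adjoint, and it has norm at most one on the orthogonal complement of the symmetric block-constant matrices. That complement contains every $W\perp B$ supported on the support of $B$. So $\mathcal T'(-sB)$ is self-adjoint, has eigenvalue $g'(s)$ on $B$, and has norm at most $\rho$ on $B^\perp$. Its norm is therefore at most $\rho$.

The norm of $M$ and its singular value gap are both of order $n$. Write $\mathcal P_2(M)$ as $M$ times a spectral projector of $M^\top M$, and expand the resolvent in the contour integral for that projector. Uniformly in $s$ and $n$, for $\|Y\|_2/n$ small enough,
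$$
\mathcal P_2(M+Y)=\mathcal P_2(M)+\mathcal P_2'(M)Y+O(\|Y\|_2^2/n),\qquad\mathcal P_2'(M)Y=O(\|Y\|_2). \tag{4.2}
$$
The row and column projectors change by $O(\|Y\|_2/n)$. The bounds (4.2) hold in the spectral norm, and hence in the Frobenius norm, because the matrices being bounded have rank at most $8$.

*Step 3: the random iteration.* Put $\alpha=(b^2+1)/(1-\sqrt\rho)$ and $\bar\mu=8\alpha^2+b^2$. Fix $\mu\ge\bar\mu$. Let $\xi=\psi_\mu(N)$, and let $\Pi$ project onto the block-constant vectors. By [15, Theorem 4.4.5] and Hoeffding's inequality, the following hold with probability tending to one:

- $\|\xi\|_2$ and $\|\Theta-\rho B\|_2$ are $O(\sqrt n)$.
- Every line of $\Theta$ has density at most $\rho+o(1)$ in each block.
- The projection under $\Pi$ of every line of $\xi$ has rms $o(1)$.

On this event we prove the following by induction on $k$, for a constant $C_2$ and all large $n$. All estimates are uniform in $k$.

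1. $W^k:=\rho B\circ E^k$ satisfies $\|W^k+s_kB\|\le C_2\sqrt n$.
2. Every line $z$ of $Z^k$ satisfies $\operatorname{rms}(z)\le\alpha$ and $\operatorname{rms}(z-\Pi z)\le n^{-1/4}$.
3. $Z^k=x_1y_1^\top+x_2y_2^\top$, where all four vectors have entries bounded by $2\alpha$.

These hold for $k=0$. Assume them for $k$. By item 3, $\|E^k\|_\infty\le\mu$. For $n\ge2\mu$ it follows that
$$
M^k=L+\Theta\circ E^k+\xi=L+W^k+Y^k,\qquad Y^k=\xi+(\Theta-\rho B)\circ E^k.
$$
We have $(\Theta-\rho B)\circ L=2(\Theta-\rho B)$, and $A\circ xy^\top=\operatorname{diag}(x)A\operatorname{diag}(y)$ for any $A$. So item 3 gives $\|Y^k\|_2=O(\sqrt n)$, with a constant independent of $C_2$. Step 2 now yields
$$
\|W^{k+1}+s_{k+1}B\|\le\rho C_2\sqrt n+C_1\sqrt n+C_1(C_2+1)^2,
$$
with $C_1$ independent of $C_2$. Taking $C_2=2C_1/(1-\rho)$ proves item 1 for large $n$.

By (4.2), $Z^{k+1}$ is within $O(\sqrt n)$ of $\mathcal P_2(L-s_kB)$. Then (4.1) gives
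$$
\|Z^{k+1}-L\|\ge n/4,\qquad\sigma_2(Z^{k+1})\ge n/4. \tag{4.3}
$$
Also, $Q=Q_{Z^{k+1}}$ satisfies $\|(I-\Pi)Q\|_2=O(n^{-1/2})$. Row $i$ of $Z^{k+1}$ equals
$$\big((1-\Theta_i)\circ L_i+\Theta_i\circ Z^k_i+\xi_i\big)Q.$$
The three terms contribute rms at most $b^2$, $\sqrt\rho\,\alpha+o(1)$ and $o(1)$, respectively. The row thus has rms at most $\alpha$, and its component orthogonal to the block-constant vectors has rms $O(n^{-1/2})$. Columns are treated in the same way, which proves item 2.

For item 3, take the compact SVD $Z^{k+1}=U'\Sigma'V'^\top$. By item 2 and (4.3), the rows of $U'\Sigma'^{1/2}$ and $V'\Sigma'^{1/2}$ have norm at most $\alpha\sqrt n/\sqrt{n/4}=2\alpha$.

This closes the induction. The theorem follows from (4.3) and $\|Z^0-L\|=\|L\|\ge n$. $\square$

## 5. Conclusions

For incoherent low-rank matrices with independent symmetric errors, and penalties in the range (3.1), the method of Shen, Xu and Liu has the following properties with high probability.

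- Below outlier probability $2/3$, it converges from zero to a strict local minimizer near the true matrix, at any linear rate above $\rho$.
- With continuation, its error falls to $O(\tau\sqrt{nr})$, and recovery is exact when $\tau=0$.
- Above $2/3$, the constant-penalty iteration can stay far from the true matrix forever, already in rank two.

We have not settled the endpoint $\rho=2/3$, and we do not expect the powers of $\kappa$, $\nu$ and $r$ in the dimension requirement to be optimal.

## References

[1] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program., 137 (2013), pp. 91–129.

[2] H. Cai, J.-F. Cai, and K. Wei, *Accelerated alternating projections for robust principal component analysis*, J. Mach. Learn. Res., 20 (2019).

[3] H. Cai, J. Liu, and W. Yin, *Learned robust PCA: A scalable deep unfolding approach for high-dimensional outlier detection*, in NeurIPS, 2021.

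[4] E. J. Candès, X. Li, Y. Ma, and J. Wright, *Robust principal component analysis?*, J. ACM, 58 (2011), pp. 1–37.

[5] E. J. Candès and Y. Plan, *Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements*, IEEE Trans. Inform. Theory, 57 (2011), pp. 2342–2359.

[6] Y. Chen, J. Fan, C. Ma, and Y. Yan, *Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data*, Ann. Statist., 49 (2021), pp. 2948–2971.

[7] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel, *Consistent estimation for PCA and sparse regression with oblivious outliers*, in NeurIPS, 2021.

[8] A. Ganesh, J. Wright, X. Li, E. J. Candès, and Y. Ma, *Dense error correction for low-rank matrices via principal component pursuit*, in IEEE ISIT, 2010, pp. 1513–1517.

[9] P. Gong, L. Lai, and J. Ma, *Certifying optimality in nonconvex robust PCA*, arXiv:2601.21333, 2026.

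[10] P. Jain, R. Meka, and I. S. Dhillon, *Guaranteed rank minimization via singular value projection*, in NIPS, 2010.

[11] Z.-K. Lyu, X. Liu, Q.-Y. Shu, L. Wang, and W. Zhang, *Robust principal component analysis via $\ell_0$ alternating minimization*, arXiv:2610.41492, 2026.

[12] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, *Non-convex robust PCA*, in NIPS, 2014.

[13] Y. Shen, H. Xu, and X. Liu, *An alternating minimization method for robust principal component analysis*, preprint, Optimization Online, 2017. Theorem numbers refer to this version.

[14] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] X. Yi, D. Park, Y. Chen, and C. Caramanis, *Fast algorithms for robust PCA via gradient descent*, in NIPS, 2016.

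[17] H. Zhang, Y. Bi, and J. Lavaei, *General low-rank matrix optimization: Geometric analysis and sharper bounds*, in NeurIPS, 2021.

[18] R. Y. Zhang, *Sharp global guarantees for nonconvex low-rank matrix recovery in the overparameterized regime*, arXiv:2104.10790, 2021.
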